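# An Analytic Reverse Covariance That Makes Diffusion Probabilistic Models Exponentially Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. (2022a) expressed the optimal reverse variance of a diffusion probabilistic model (DPM) through the score function. Their variance and its full-covariance successors optimize a variational bound, and their known error guarantees are polynomial in the number of timesteps. We show that these formulas form the leading term of an explicit series in the score and its derivatives. With the reverse mean unchanged and all transitions Gaussian, each further term gains one order of accuracy for the generated distribution. For any data distribution with a finite second moment, a suitable truncation reaches KL divergence $\varepsilon$ from the slightly noised data in $O(d_*\log^2(d/\varepsilon)+\log^3(d/\varepsilon))$ timesteps. Here $d_*\le d$ is an intrinsic dimension, and the second moment and signal-to-noise range are polynomial in $d/\varepsilon$. We also prove that no covariance of comparable size can follow the forward marginals in substantially fewer than $d$ timesteps, and that in one dimension the series is unique.

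## 1 Introduction

A DPM generates data by a chain of Gaussian transitions (Ho et al., 2020; Song et al., 2021). The score function fixes the mean of each transition, which leaves the covariance to be designed. Theorem 1 of Bao et al. (2022a) gives the best constant isotropic variance for the variational bound. Bao et al. (2022b) give the best state-dependent full covariance. With $N$ timesteps, the latter achieves KL divergence $O(N^{-2})$ for bounded or sub-Gaussian data (Reeves & Pfister, 2025; Akhtar et al., 2026).

These results exhaust what the covariance can do for the variational bound. That bound, however, asks every transition to be correct, whereas the likelihood depends only on the generated distribution. Errors made at different states can cancel in that distribution.

We exploit this cancellation to all orders. The higher cumulants of the true reverse transition, which no Gaussian can match, can be moved into the covariance by integration by parts. The resulting series depends only on the score function, and its average eigenvalue is exactly the variance of Bao et al. (2022a). We bound the error of every truncation without any assumption on the data, with explicit dependence on the order.

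Consequently, the choice of covariance alone reduces the number of timesteps from $\mathrm{poly}(1/\varepsilon)$ to $\mathrm{polylog}(1/\varepsilon)$. To our knowledge, earlier samplers with this accuracy replace the Gaussian transition by rejection sampling, Markov chain Monte Carlo or an ODE solver (see Section 6).

## 2 Background

Let $q(x_0)$ be a distribution on $\mathbb R^d$. Given $\beta_n\in(0,1)$, put $\alpha_n=1-\beta_n$, $\bar\alpha_n=\prod_{i\le n}\alpha_i$, $\bar\beta_n=1-\bar\alpha_n$ and $\mathrm{SNR}_n=\bar\alpha_n/\bar\beta_n$. The forward processes of Song et al. (2021) satisfy $q(x_n|x_0)=\mathcal N(\sqrt{\bar\alpha_n}x_0,\bar\beta_nI)$ and
$$
q(x_{n-1}|x_n,x_0)=\mathcal N\Big(\sqrt{\bar\alpha_{n-1}}\,x_0+\kappa_n\frac{x_n-\sqrt{\bar\alpha_n}x_0}{\sqrt{\bar\beta_n}},\ \lambda_n^2I\Big),\qquad \kappa_n=\sqrt{\bar\beta_{n-1}-\lambda_n^2}.
$$
We assume $0<\lambda_n^2<\bar\beta_{n-1}$ for $2\le n\le N$, and define
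$$
g_n=\sqrt{\bar\beta_n/\alpha_n}-\kappa_n,\qquad b_n=g_n/\kappa_n,\qquad h_n=\max\{b_n,\ g_n^2/\lambda_n^2\}.
$$
The DDPM forward process has $\lambda_n^2=\tilde\beta_n:=\beta_n\bar\beta_{n-1}/\bar\beta_n$. In that case
$$h_n=b_n=\lambda_n^2/\kappa_n^2=\mathrm{SNR}_{n-1}/\mathrm{SNR}_n-1 .$$

Write $q_n$ for the law of $x_n$. At a fixed timestep we use the normalized variables
$$
X=x_n/\sqrt{\bar\beta_n}=X_0+Z,\qquad X_0=\sqrt{\mathrm{SNR}_n}\,x_0,\qquad Z\sim\mathcal N(0,I).
$$
With an independent $\zeta\sim\mathcal N(0,I)$, we then have
$$
x_{n-1}=\kappa_nX+g_nX_0+\lambda_n\zeta. \tag{1}
$$
Let $f$ be the density of $X$. Its score $s=\nabla\log f$ is a rescaling of $\nabla\log q_n$. Completing the square gives $\mathbb E[e^{\xi\cdot X_0}|X=x]=e^{\xi\cdot x+|\xi|^2/2}f(x+\xi)/f(x)$. Hence the posterior of $X_0$ has mean $m=x+s$, covariance $A=I+\nabla s$, and centered moment generating function
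$$
M(x,\xi)=\exp\Big(\tfrac12|\xi|^2+\int_0^1\xi\cdot\big(s(x+t\xi)-s(x)\big)\,dt\Big). \tag{2}
$$

The reverse process starts from $p_N=\mathcal N(0,I)$ and has Gaussian transitions and marginals $p_n$. Among transitions with constant isotropic variance, Theorem 1 of Bao et al. (2022a) shows that the joint divergence $D_{\rm KL}(q(x_{0:N})\|p(x_{0:N}))$ is minimized by
$$
\mu_n^*=\kappa_nx+g_nm(x),\qquad \sigma_n^{*2}=\lambda_n^2+g_n^2\big(1-\mathbb E|s(X)|^2/d\big). \tag{3}
$$
Among all Gaussian transitions, the minimizer has the same mean and the covariance $\lambda_n^2I+g_n^2A(x)$ (Bao et al., 2022b).

We keep the mean $\mu_n^*$ and study $D_{\rm KL}(q_1\|p_1)$. This is the excess negative log-likelihood of the model, and the joint divergence is an upper bound on it. As usual, we stop at $x_1$, since $q(x_0)$ may have no density.

Let $N_{\rm cov}\le\infty$ be the least number of balls of radius $(d\,\mathrm{SNR}_1)^{-1/2}$ that cover the support of the data, and put
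$$d_*=\min\{d,\ 1+\log N_{\rm cov}\}.$$
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3 Analytic Form of the Reverse Covariance to All Orders

Consider polynomials in $\xi\in\mathbb R^d$ whose coefficients are functions of $x$. Write $P^{[j]}$ for the part of $P$ of degree $j$. For $P$ homogeneous of degree $j\ge1$, define
$$
\mathsf DP=-\tfrac1j\,(s+\nabla_x)\cdot\nabla_\xi P,\qquad \mathsf TP=\tfrac1j\,(A\xi)\cdot\nabla_\xi P .
$$
Both operators vanish in degree zero and are extended linearly. The operator $\mathsf D$ lowers the degree by one, and $\mathsf T$ preserves it.

Let $[z^k]$ denote the coefficient of $z^k$. Starting from $G_1=0$, define for $k\ge2$
$$
\begin{aligned}
Q_k&=[z^k]\Big\{\exp\Big(\sum_{2\le j<k}z^jv_j\Big)-M(x,z\xi)\Big\}-\mathsf TG_{k-1},\\
S_k&=\sum_{i\ge0}\mathsf D^iQ_k,\qquad v_k=-S_k^{[2]},\qquad G_k=\sum_{j\ge3}S_k^{[j]}.
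\end{aligned}\tag{4}
$$
The sums are finite. Let $V_k(x)$ be the symmetric matrix with $v_k=\frac12\xi^\top V_k\xi$. By Eq. (2), $V_k$ is a universal polynomial in $s$ and its derivatives at $x$.

**Theorem 1.** *(Score representation of the covariance to all orders, proof in Appendix A.2)*

*Let $q(x_0)$ be arbitrary, $2\le n\le N$ and $r\ge2$. With $x=x_n/\sqrt{\bar\beta_n}$, define*
$$
\Sigma_n^{(r)}(x_n)=\lambda_n^2I+g_n^2\big(V_2(x)+b_nV_3(x)+\dots+b_n^{r-2}V_r(x)\big). \tag{5}
$$

*(i) We have $V_2=A$, $V_3=-\frac13(\Delta A+s\cdot\nabla A)$, and $\mathbb EV_k(X)=0$ for all $k\ge3$. In particular, $\mathbb E\operatorname{tr}\Sigma_n^{(r)}/d=\sigma_n^{*2}$ for every $r$.*

*(ii) Let $P_n$ be any Markov kernel that equals $\mathcal N(\mu_n^*,\Sigma_n^{(r)})$ at the states where*
$$
\tfrac12\lambda_n^2I\preceq\Sigma_n^{(r)}\preceq\tfrac32\lambda_n^2I. \tag{6}
$$
*Then*
$$
\mathrm{TV}(q_{n-1},\,q_nP_n)\le\big(Cr(d_*+r)h_n\big)^{r+1}. \tag{7}
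$$

The argument has three parts.

- We identify perturbations of a transition that leave the next marginal exactly unchanged (Lemma 5). Eq. (4) makes the error of the Gaussian transition such a perturbation through order $r$.
- We write every term of Eq. (4) using inner products of independent posterior samples (Lemmas 1–3). These inner products have size $d_*$ for every data distribution, so no smoothness is needed.
- We bound the remainder by continuing the Gaussian density to complex covariances (Lemma 4). This keeps the dependence on $r$ explicit.

The case $r=2$ is the full covariance of Bao et al. (2022b), and its average eigenvalue is the variance in Eq. (3).

### 3.1 Bounding the Error of the Generated Distribution

The *order-$r$ model* has mean $\mu_n^*$. Its covariance $\bar\Sigma_n^{(r)}$ equals $\Sigma_n^{(r)}$ where Eq. (6) holds and $\lambda_n^2I$ elsewhere. With the constant of Eq. (7), put
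$$
\tau=\sum_{n=2}^N\big(Cr(d_*+r)h_n\big)^{r+1},\qquad \delta=\mathbb E\,D_{\rm KL}\big(q(x_N|x_0)\,\|\,\mathcal N(0,I)\big).
$$
The initialization error satisfies $\delta\le\frac12\bar\alpha_N(\mathbb E|x_0|^2+d)$ when $\bar\alpha_N\le\frac12$.

**Theorem 2.** *(Error of the order-$r$ model, proof in Appendix A.3)*

*For every initial law $p_N$, we have $\max_n\mathrm{TV}(q_n,p_n)\le\mathrm{TV}(q_N,p_N)+\tau$. If $p_N=\mathcal N(0,I)$, $\mathbb E|x_0|^2<\infty$ and all $h_n\le1$, then*
$$
D_{\rm KL}(q_1\|p_1)\le3(\delta+\sqrt\delta)+CdN\sqrt\tau .
$$

The total variation guarantee tolerates mean-square estimation errors. The mean error enters with the same weight as in the variational bound, up to a constant.

**Proposition 1.** *(Estimated mean and covariance, proof in Appendix A.4)*

*Let $\hat p$ start from $\mathcal N(0,I)$ and have transitions $\mathcal N(\hat\mu_n,\hat\Sigma_n)$ with $\hat\Sigma_n\succeq\frac12\lambda_n^2I$. Put*
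$$
\mathcal E=\sum_{n=2}^N\mathbb E_{q_n}\Big[\frac{|\hat\mu_n-\mu_n^*|^2}{\lambda_n^2}+\frac{2\|\hat\Sigma_n-\bar\Sigma_n^{(r)}\|_F^2}{\lambda_n^4}\Big].
$$
*Then $\mathrm{TV}(q_1,\hat p_1)\le\sqrt\delta+\tau+3\sqrt{\mathcal E+N\tau}$.*

## 4 The Length of the Trajectory

We now take the DDPM forward process and put $L=\log(\mathrm{SNR}_1/\mathrm{SNR}_N)$, assumed to be at least 1. If the log-SNRs are equally spaced and $N-1\ge L$, then $h_n\le4L/N$. At a fixed order this gives
$$\tau=O_r\big((d_*L)^{r+1}/N^r\big).$$
Letting the order grow gives exponential accuracy.

**Corollary 1.** *(Exponential accuracy, proof in Appendix A.3)*

*Suppose that $\mathbb E|x_0|^2<\infty$, the log-SNRs are equally spaced, and*
$$r=\Big\lfloor c\min\big\{N/(d_*L),\ \sqrt{N/L}\big\}\Big\rfloor\ge2 .$$
*Then $\tau\le Ne^{-2r}$ and*
$$
D_{\rm KL}(q_1\|p_1)\le3(\delta+\sqrt\delta)+CdN^{3/2}e^{-r}.
$$
*For $0<\varepsilon\le\frac12$ and $\ell=\log(dL/\varepsilon)$, some $N=O(L\ell(d_*+\ell))$ makes both $\tau$ and the last term at most $\varepsilon$.*

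Suppose $\mathbb E|x_0|^2$ and $\mathrm{SNR}_1$ are polynomial in $d/\varepsilon$. Then $L=O(\log(d/\varepsilon))$ suffices for $\delta\le\varepsilon^2$, which gives the count in the abstract. Since the divergence is nonnegative, the order-$r$ model is then within $O(\varepsilon)$ of the best expected log-likelihood of any model.

The next theorem shows that the linear dependence on dimension is not a defect of our formula.

**Theorem 3.** *(Lower bound for all covariances of comparable size, proof in Appendix A.5)*

*For each $B\ge1$ there are constants $C_B$ and $d_B$ with the following property. Let $d\ge d_B$ be even, and suppose a DDPM timestep has $b_n\ge C_B(\log d)/d$. Then there is a data distribution with finite second moment for which*
$$
\max\{\mathrm{TV}(q_n,p_n),\ \mathrm{TV}(q_{n-1},p_{n-1})\}\ge d^{-1/2}
$$
*for every law $p_n$ and every transition $\mathcal N(\mu_n^*,\Sigma_n(x_n))$ with $B^{-1}\tilde\beta_nI\preceq\Sigma_n\preceq B\tilde\beta_nI$.*

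Here the covariance may depend arbitrarily on the state and on the data distribution. Since $L\le\sum_nb_n$, keeping every marginal error below $d^{-1/2}$ for all data requires $N\ge dL/(C_B\log d)$, even with $p_N=q_N$. From that initial law, the order-$r$ model achieves this with $N=O(dL\log d)$ when $L$ is polynomial in $d$. The two bounds differ by a factor $O(\log^2d)$. The lower bound makes no claim about models that are accurate only at the last timestep.

## 5 Relationship between Moment Matching and Marginal Matching

The optimizers of the variational bound match the first two moments of each transition. In one dimension, matching the marginals forces the further terms of Eq. (5).

**Proposition 2.** *(Uniqueness of the series, proof in Appendix A.6)*

*Let $d=1$, fix the law of $X_0$, and consider DDPM steps with $b_n=b\to0$. Let $P_n$ be Gaussian with mean $\mu_n^*$ and variance $\kappa_n^2u_b(x)$. Suppose that, for some $k\ge2$,*
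$$
b^{-k}\Big(u_b-b-\sum_{j=2}^kb^jV_j\Big)\to R\ne0\quad\text{in }L^1(f).
$$
*Then $\liminf_{b\to0}b^{-k}\,\mathrm{TV}(q_{n-1},q_nP_n)>0$. In particular, for every non-Gaussian data distribution, the variance of Bao et al. (2022a) has one-step error $\Omega(b^2)$, and that of Bao et al. (2022b) has one-step error $\Omega(b^3)$.*

Point masses count as Gaussian in this statement.

## 6 Related Work

**Covariance design.** Bao et al. (2022a;b) and Ou et al. (2025) derive or learn moment-matching covariances. Reeves & Pfister (2025) and Akhtar et al. (2026) prove the $O(N^{-2})$ joint KL rate for the full covariance. Reeves & Pfister also obtain higher polynomial rates from transitions that match more moments, which are in general non-Gaussian. Backour et al. (2026) obtain second-order accuracy of a covariance-matched step against smooth test functions, under uniform derivative bounds. The Gaussian constructions in these works do not go beyond $V_2$.

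**Faster samplers.** The usual DDPM sampler has total variation error $\tilde O(d/N)$ (Li & Yan, 2024b; Jiao et al., 2025). Jain & Yin (2026) reach KL error $\tilde O(d^4/N^4)$ by modifying the update. Chen et al. (2026) obtain $O(d_*\log^3(d/\varepsilon))$ complexity by rejection sampling, for a closely related intrinsic dimension. Gatmiry et al. (2026) obtain high accuracy by collocation for smoothed, compactly supported data. These algorithms use only score values. Our result concerns what the reverse covariance can achieve, and we claim no improvement in score-query complexity.

**Techniques.** Absorbing discretization errors into a coefficient by integration by parts is an idea of Abdulle et al. (2014), developed further by Laurent & Vilmart (2020). They correct the drift of a Langevin integrator to approximate its invariant measure to a fixed order. We correct the covariance, follow moving marginals, and need bounds for growing order and dimension. Lemma 1 is a covering argument in the manner of Li & Yan (2024a). Random codebooks were used for diffusion lower bounds by Xun & Price (2026). The information-density estimates in Appendix A.5 are standard in channel coding (Polyanskiy et al., 2010).

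## 7 Conclusion

The analytic reverse variance extends to a series that makes a Gaussian DPM exponentially accurate without changing its mean. The number of timesteps is nearly optimal in dimension for following the marginals.

The result is theoretical. The matrix $V_r$ uses score derivatives of order up to $2r-3$, and we give no efficient way to evaluate or learn it for large $r$. The proof also needs $\lambda_n>0$, so it excludes the deterministic DDIM forward process, for which the variational bound is infinite.

## A Proofs and Derivations

### A.1 Lemmas

Fix a timestep and drop the index $n$. Put
$$\nu=\lambda/\kappa,\qquad J=2r+2,\qquad \Lambda=16J,\qquad \rho=1/(4\Lambda).$$
Then $h=\max\{b,b^2/\nu^2\}$. Let $\varphi$ be the density of $\mathcal N(0,\nu^2I)$, and let $\|\cdot\|_*$ be the nuclear norm.

Given $X=x$, let $Z_1,Z_2,\dots$ be independent samples from the posterior of $Z$, and write $\langle\cdot\rangle$ for the conditional expectation. Unconditionally, each $Z_i$ is standard Gaussian. Hence the conditional expectation of any polynomial in the $Z_i$ is a smooth function of $x$ with all moments finite under $f$.

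**Lemma 1.** *(Overlap of posterior samples) For $t\ge1$, $\|Z_1\cdot(Z_1-Z_2)\|_{L^t}\le C(d_*+t)$.*

*Proof.* The bound $C(d+t)$ follows from $|Z_1\cdot(Z_1-Z_2)|\le2(|Z_1|^2+|Z_2|^2)$.

Now suppose $N_{\rm cov}<\infty$. The support of $X_0$ is covered by $N_{\rm cov}$ balls of radius $d^{-1/2}$. The vector $w=Z_1-Z_2$ is a difference of two points of this support, so it lies within $2/\sqrt d$ of a difference $a-a'$ of centers. Put
$$
\Gamma=\sum_{i=1}^2\Big(1+\frac{|Z_i|}{\sqrt d}+\max_{a\ne a'}\frac{|Z_i\cdot(a-a')|}{|a-a'|}\Big),
$$
where an empty maximum is zero. Then
$$|w|^2\le|Z_1\cdot w|+|Z_2\cdot w|\le\Gamma(|w|+2).$$
Since $\Gamma\ge2$, this gives $|w|\le2\Gamma$ and $|Z_1\cdot w|\le3\Gamma^2$. Gaussian tails and a union bound give $\|\Gamma^2\|_{L^t}\le C(1+\log N_{\rm cov}+t)$. ∎

Call $\xi\cdot(Z_i-Z_j)$ a *linear factor* and $Z_l\cdot(Z_i-Z_j)$ a *scalar factor*. Indices may coincide. A *monomial* is a product of such factors, and its degree is the number of linear factors.

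Let $\mathcal A_k$ be the span of the functions $\langle F\rangle$, where $F$ is a monomial with at most $k$ factors. For $P\in\mathcal A_k$, define
$$
\|P\|_k=\inf\Big\{\sum_F|a_F|\Lambda^{\deg F}:\ P=\sum_Fa_F\langle F\rangle\Big\},
$$
where the sums run over such monomials. This quantity is subadditive, and it is additive over the homogeneous parts of $P$.

**Lemma 2.** *(Operations on monomials) Let $P\in\mathcal A_k$, $P'\in\mathcal A_l$ and $M_k=[z^k]M(x,z\xi)$. Then*
$$
\|PP'\|_{k+l}\le\|P\|_k\|P'\|_l,\qquad\|M_k\|_k\le\Lambda^k/k!,\qquad\|\mathsf TP\|_{k+1}\le\|P\|_k .
$$
*If $k\le J$, then also $\|\mathsf DP\|_k\le\frac12\|P\|_k$.*

*Proof.* For the product, use disjoint sets of samples. Since $X_0-m=\langle Z\rangle-Z$, we have
$$M_k=\frac1{k!}\Big\langle\prod_{i=1}^k\xi\cdot(Z_i-Z_{k+1})\Big\rangle,$$
which gives the second bound.

For the last two bounds, it suffices to take $P=\langle F\rangle$, where $F$ has degree $j\ge1$ and involves $Z_1,\dots,Z_u$ with $u\le3k$. Then $\frac1j\nabla_\xi F$ is an average of $j$ terms $wF'$. Here $w$ is a difference of samples and $F'$ is $F$ with the factor $\xi\cdot w$ removed.

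Put $w'=Z_{u+1}-Z_{u+2}$, so that $A=\frac12\langle w'w'^\top\rangle$. Then
$$(A\xi)\cdot\langle wF'\rangle=\tfrac12\langle(\xi\cdot w')(w'\cdot w)F'\rangle .$$
As $w'\cdot w$ is a difference of two scalar factors, the bound for $\mathsf T$ follows.

The posterior density of $X_0$ relative to its prior has logarithmic $x$-gradient $-Z-s$, and $s=-\langle Z\rangle$. Therefore
$$
(s+\nabla_x)\cdot\langle wF'\rangle=\Big\langle w\cdot\sum_{i\le u}\nabla_{Z_i}F'-F'\sum_{i\le u}Z_i\cdot w+(u-1)F'\,Z_{u+1}\cdot w\Big\rangle .
$$
We used that $\sum_i\nabla_{Z_i}$ annihilates differences of samples. For the same reason, the first term only replaces one scalar factor $Z_l\cdot w''$ at a time by $w\cdot w''$, a difference of two scalar factors.

The right side is thus a combination of monomials with at most $k$ factors and degree $j-1$. Its coefficients have total absolute value at most $2k+2u\le8k\le\Lambda/2$. This proves the bound for $\mathsf D$. ∎

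To analyze the truncation at order $r$, we change the recursion for $r<k<J$. For these indices, $Q_k$ and $S_k$ are defined as in Eq. (4), but we set $v_k=0$ and $G_k=S_k$. Put
$$E_k=[z^k]\exp\Big(\sum_{j=2}^rz^jv_j\Big).$$

**Lemma 3.** *(Identity and growth of the recursion) For $2\le k<J$,*
$$
E_k-M_k=(1-\mathsf D)G_k+\mathsf TG_{k-1}. \tag{8}
$$
*Moreover, $v_k,G_k\in\mathcal A_k$ and $\sum_{k=2}^{J-1}\rho^k(\|v_k\|_k+\|G_k\|_k)\le\frac14$.*

*Proof.* By definition, $E_k-M_k=v_k+Q_k+\mathsf TG_{k-1}$ and $(1-\mathsf D)S_k=Q_k$. This proves Eq. (8) for $k>r$.

For $k\le r$ we must show $v_k+Q_k=(1-\mathsf D)G_k$. We have $Q_2=-M_2$, while for $3\le k\le r$ all terms of $Q_k$ have degree at least three. So both sides vanish in degrees zero and one. In degrees at least three, they agree because $(1-\mathsf D)S_k=Q_k$. In degree two, they agree because $-v_k=S_k^{[2]}=Q_k^{[2]}+\mathsf DS_k^{[3]}$.

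Membership in $\mathcal A_k$ follows by induction from Lemma 2, which also gives
$$\|v_k\|_k+\|G_k\|_k\le\|S_k\|_k\le2\|Q_k\|_k .$$
Let $t_k$ be the sum in the statement stopped at $k$, with $t_1=0$. Put $\psi(t)=e^t-1-t$. The exponential in Eq. (4) contributes only products of at least two earlier $v_j$. Hence
$$
t_k\le2\big(\psi(t_{k-1})+\psi(\rho\Lambda)+\rho t_{k-1}\big).
$$
Since $\rho\Lambda=\frac14$ and $\psi(\frac14)<0.035$, the bound $t_{k-1}\le\frac14$ implies $t_k\le0.14+\rho/2\le\frac14$. ∎

**Lemma 4.** *(Gaussian derivatives and complex covariances)*

*(a) $\|\prod_{i=1}^j(w_i\cdot\nabla)\varphi\|_{L^1}\le\sqrt{j!}\,\nu^{-j}\prod_i|w_i|$.*

*(b) Let $H$ be complex symmetric with $\|H\|_*\le\nu^2/4$. The function $\varphi_H$ with Fourier transform $t\mapsto\exp(-\frac12t^\top(\nu^2I+H)t)$ satisfies $\|\varphi_H\|_{L^1}\le2$.*

*Proof.* By scaling, take $\nu=1$.

(a) Orthogonality of Hermite polynomials gives
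$$\int\Big|\prod_i(w_i\cdot\nabla)\varphi\Big|^2\Big/\varphi=j!\,\|\mathrm{Sym}(w_1\otimes\dots\otimes w_j)\|_F^2\le j!\prod_i|w_i|^2 .$$
Now apply the Cauchy–Schwarz inequality.

(b) Put $H'=(I+H)^{-1}-I$. Then $\|\operatorname{Re}H'\|_*\le\|H'\|_*\le\frac13$, and
$$\varphi_H(y)=(2\pi)^{-d/2}\det(I+H')^{1/2}e^{-y^\top(I+H')y/2}.$$
Hence
$$\|\varphi_H\|_{L^1}=|\det(I+H')|^{1/2}\det(I+\operatorname{Re}H')^{-1/2}\le e^{1/6}(2/3)^{-1/2}<2.\qquad∎$$

Put $U(x)=x+bm(x)$. For $P\in\mathcal A_k$, define
$$
\mathcal K[P](y)=\int f(x)\,P(x,-\nabla_y)\varphi(y-U(x))\,dx .
$$

**Lemma 5.** *(Perturbations that preserve the marginal) $\mathcal K[(1-\mathsf D+b\mathsf T)P]=\mathcal K[P^{[0]}]$.*

*Proof.* The claim is immediate in degree zero. Let $P$ be homogeneous of degree $j\ge1$, and put $\Phi=\nabla_\xi P/j$. Euler's identity gives
$$(1-\mathsf D+b\mathsf T)P=\big((I+bA)\xi+s+\nabla_x\big)\cdot\Phi .$$
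We have $\nabla f=fs$ and $\nabla U=I+bA$. So the integrand defining $\mathcal K[(1-\mathsf D+b\mathsf T)P](y)$ equals
$$\operatorname{div}_x\big[f(x)\,\Phi(x,-\nabla_y)\varphi(y-U(x))\big].$$
The field and its divergence are integrable in $x$, because the derivatives of $\varphi$ are bounded and all coefficients lie in $L^1(f)$. The integral therefore vanishes. ∎

### A.2 Proof of Theorem 1

**Part (i).** Eq. (2) gives $M_2=\frac12\xi^\top A\xi$ and $M_3=\frac16\nabla^3\log f[\xi,\xi,\xi]$. Thus $v_2=M_2$, $G_2=0$ and $v_3=\mathsf DM_3$, which are the stated formulas.

For $3\le k\le r$, we have $v_k=-\mathsf DS_k^{[3]}$. So $fv_k$ is an integrable divergence of an integrable field, and $\mathbb EV_k=0$. As $r$ is arbitrary, this holds for all $k\ge3$. Finally, $\mathbb E\operatorname{tr}A=\mathbb E|Z|^2-\mathbb E|\langle Z\rangle|^2=d-\mathbb E|s|^2$.

**Part (ii).** Define
$$
W(x)=2\big\langle(1+|Z_1\cdot(Z_1-Z_2)|)^J\big\rangle^{1/J},\qquad\omega=\|W\|_{L^J(f)},\qquad\theta=16\Lambda\omega h .
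$$
Lemma 1 gives $\theta\le Cr(d_*+r)h$. We may assume $\theta\le1$, since otherwise Eq. (7) is trivial.

Every scalar factor, and every $|Z_i-Z_j|^2$, is a sum or difference of two terms of the form $Z_l\cdot(Z_l-Z_{l'})$. Its conditional $L^J$ norm is therefore at most $W$. Consider a monomial $F_0\prod_{i=1}^j(\xi\cdot w_i)$ with at most $k\le J$ factors, where $F_0$ is the product of its scalar factors. Hölder's inequality and $W\ge1$ give
$$
\Big\langle|F_0|\prod_i|w_i|\Big\rangle\le W^{k-j/2}. \tag{9}
$$

We compare the laws of $x_{n-1}/\kappa$ under $q_{n-1}$ and $q_nP_n$ in three steps.

*Step 1: the true transition.* By Eq. (1), its density is $\langle\varphi(y-U-b(X_0-m))\rangle$. Expand in the shift $b(X_0-m)$, keeping $U$ fixed. The Taylor polynomial of degree $J-1$ is
$$\sum_{k<J}b^kM_k(x,-\nabla)\varphi(y-U).$$
By Lemma 4(a) and Jensen's inequality, the remainder has $L^1(dy)$ norm at most
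$$(b/\nu)^J\langle|Z_1-Z_2|^J\rangle\le(b^2W/\nu^2)^{J/2}.$$
After averaging over $x$, the true density is within $\theta^{r+1}$ of $\sum_{k<J}b^k\mathcal K[M_k]$ in $L^1$.

*Step 2: the model transition.* For complex $z$, put $V(z)=\sum_{k=2}^rz^kV_k$. Then $\Sigma^{(r)}/\kappa^2=\nu^2I+V(b)$. By Eq. (9),
$$\|V_k\|_*\le2\Lambda^{-2}\|v_k\|_kW^{k-1}.$$
Let $R=\min\{\rho/W,\ \nu/(6\sqrt W)\}$. For $|z|\le R$, Lemma 3 gives
$$
\|V(z)\|_*\le\frac{2}{\Lambda^2W}\Big(\frac{|z|W}{\rho}\Big)^2\cdot\frac14=8|z|^2W<\frac{\nu^2}4 .
$$
By Fourier inversion, $\varphi_{V(z)}(y)$ is holomorphic near this disc, with Taylor coefficients $E_k(x,-\nabla)\varphi(y)$. Cauchy's formula and Lemma 4(b) give
$$\|E_k(x,-\nabla)\varphi\|_{L^1}\le2R^{-k}.$$

If $b\le R/2$, then Eq. (6) holds and the model transition is $\varphi_{V(b)}(y-U)$. Its $L^1$ distance from $\sum_{k<J}b^kE_k(x,-\nabla)\varphi(y-U)$ is at most $4(b/R)^J$.

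If $b>R/2$, the variation norm of the difference between any probability measure and that sum is at most
$$1+2\sum_{k<J}(b/R)^k\le5(2b/R)^J.$$

The bound $5(2b/R)^J$ therefore holds at every state. Its expectation is at most
$$5\big[(8\Lambda b\omega)^J+(144b^2\omega/\nu^2)^{J/2}\big]\le10\,\theta^{r+1}.$$
So the model law is within $10\theta^{r+1}$ of $\sum_{k<J}b^k\mathcal K[E_k]$ in variation norm.

*Step 3: cancellation.* We have $E_0=M_0=1$ and $E_1=M_1=0$. Put $G=\sum_{k=2}^{J-1}b^kG_k$. Summing Eq. (8) gives
$$\sum_{k<J}b^k(E_k-M_k)=(1-\mathsf D+b\mathsf T)G-b^J\mathsf TG_{J-1}.$$
Since $G_k^{[0]}=0$ for $k\le r$, Lemma 5 yields
$$
\sum_{k<J}b^k\mathcal K[E_k-M_k]=\sum_{k=r+1}^{J-1}b^k\mathcal K[G_k^{[0]}]-b^J\mathcal K[\mathsf TG_{J-1}].
$$
By Eq. (9) and Lemma 3, the sum on the right has $L^1$ norm at most
$$\sum_{k=r+1}^{J-1}(b\omega/\rho)^k\,\rho^k\|G_k\|_k\le\theta^{r+1}.$$
For the last term, $\|\mathsf TG_{J-1}\|_J\le\rho^{-J}$. Lemma 4(a), Eq. (9) and $\sqrt{j!}\le\Lambda^{j/2}$ bound its $L^1$ norm by
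$$
\max_{0\le j\le J}\Big(\frac b\rho\Big)^J\frac{\omega^{J-j/2}}{\Lambda^{j/2}\nu^j}
=\max_{0\le j\le J}(4\Lambda b\omega)^{J-j}\Big(\frac{16\Lambda b^2\omega}{\nu^2}\Big)^{j/2}\le\theta^{J/2}=\theta^{r+1}.
$$

Together, the three steps give $2\,\mathrm{TV}(q_{n-1},q_nP_n)\le13\theta^{r+1}$, which proves Eq. (7). ∎

### A.3 Proof of Theorem 2 and Corollary 1

Markov kernels contract total variation, so
$$\mathrm{TV}(q_{n-1},p_{n-1})\le\mathrm{TV}(q_{n-1},q_nP_n)+\mathrm{TV}(q_n,p_n).$$
Summing Eq. (7) proves the first claim.

For the second claim, let $p'$ be the order-$r$ model started from $q_N$. Then $\tau':=\mathrm{TV}(q_1,p_1')\le\min\{1,\tau\}$. Data processing and convexity give $D_{\rm KL}(p_1'\|p_1)\le\delta$. For any two laws we have
$$
\mathbb E_Q\log^+\frac{dQ}{dP}\le D_{\rm KL}(Q\|P)+\sqrt{D_{\rm KL}(Q\|P)}. \tag{10}
$$
Indeed, the negative part of the logarithm has expectation at most $\mathrm{TV}(Q,P)$, and Pinsker's inequality applies.

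Let $\Omega=\{q_1>2p_1'\}$, so that $q_1(\Omega)\le2\tau'$. Outside $\Omega$,
$$q_1\log(q_1/p_1)\le2(q_1-p_1')^++2p_1'\log^+(p_1'/p_1).$$
This region contributes at most $2\tau'+2(\delta+\sqrt\delta)$ to the divergence.

To handle $\Omega$, define a joint law $Q$ as follows. Draw a data point, and then draw $x_N$ from $q(x_N|x_0)$. For $n=N,\dots,2$, draw a fresh data point from $q(x_0|x_n)$, and then draw $x_{n-1}$ from $q(x_{n-1}|x_n,x_0)$. Define $P$ with the same rules for the data points, but draw $x_N,\dots,x_1$ from the model. The two laws of $x_1$ are $q_1$ and $p_1$.

We have $\log(dQ/dP)=l_{\rm init}+\sum_{n=2}^Nl_n$, where each term is a log-ratio of two Gaussian densities. By Eq. (10), $\mathbb E_Ql_{\rm init}^+\le\delta+\sqrt\delta$. Since $\bar\Sigma_n^{(r)}$ always satisfies the bounds in Eq. (6),
$$
l_n\le\tfrac d2\log\tfrac32+\big|(g_n/\lambda_n)(\langle Z\rangle-Z)+\zeta\big|^2 .
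$$
As $g_n\le\lambda_n$, this gives $\|l_n^+\|_{L^2(Q)}\le Cd$. The conditional divergence given $x_1$ is nonnegative, so
$$
\int_\Omega q_1\log\frac{q_1}{p_1}\le\mathbb E_Q\Big[\mathbf 1_\Omega(x_1)\log\frac{dQ}{dP}\Big]\le\delta+\sqrt\delta+CdN\sqrt{2\tau'} .
$$
Adding the two regions proves Theorem 2.

For Corollary 1, take $c\le1$ small. Then $r\ge2$ implies $N-1\ge L$, so $h_n\le4L/N\le1$. The choice of $r$ gives $r(d_*+r)h_n\le8c$. Each summand of $\tau$ is therefore at most $e^{-2r}$, and Theorem 2 gives the KL bound.

Finally, take $N=\lceil C'L\ell(d_*+\ell)\rceil$. Then $r\ge c\sqrt{C'}\,\ell-1$, while $\log(dN^{3/2}/\varepsilon)=O(\ell+\log C')$. A large absolute constant $C'$ finishes the proof. ∎

### A.4 Proof of Proposition 1

Starting $\hat p$ from $q_N$ changes its law by at most $\sqrt\delta$ in total variation, so we make this change.

Let $e_n(x_n)$ be the KL divergence from the order-$r$ transition to the estimated one. Write $\Sigma=\bar\Sigma_n^{(r)}$ and $\hat\Sigma=\hat\Sigma_n$. The mean part of $e_n$ is at most $|\hat\mu_n-\mu_n^*|^2/\lambda_n^2$. The covariance part is at most its symmetrization,
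$$\tfrac12\operatorname{tr}\big[\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}(\Sigma-\hat\Sigma)\big]\le2\|\Sigma-\hat\Sigma\|_F^2/\lambda_n^4 .$$
With $p'$ as in Appendix A.3, it follows that
$$\eta:=\sum_n\mathbb E_{p_n'}\min\{1,e_n\}\le\mathcal E+N\tau .$$

Let $p^\circ$ start from $q_N$, use the estimated transition where $e_n\le1$, and use the order-$r$ transition elsewhere. On path space, the chain rule and Pinsker's inequality give $\mathrm{TV}(p',p^\circ)\le\sqrt{\eta/2}$.

The chains $p^\circ$ and $\hat p$ can be coupled to agree until they visit a state with $e_n>1$. Such a visit has probability at most $\eta$ under $p'$, and hence at most $\eta+\sqrt{\eta/2}$ under $p^\circ$. Therefore
$$\mathrm{TV}(p',\hat p)\le\min\{1,\eta+\sqrt{2\eta}\}\le3\sqrt\eta .$$
Combining this with $\mathrm{TV}(q_1,p_1')\le\tau$ gives the claim. ∎

### A.5 Proof of Theorem 3

Put $Y=x_{n-1}/\kappa_n$ and $b=b_n$. Under the forward process, $Y|X_0\sim\mathcal N((1+b)X_0,(1+b)I)$. The model transition has mean $x+bm(x)$ and a covariance between $(b/B)I$ and $BbI$.

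Draw $K=2^{d/2}$ independent codewords $a_1,\dots,a_K\sim\mathcal N(0,I)$. With $\eta=1/2000$, let $X_0$ have law
$$(1-\eta)\,\mathcal N(0,I)+\frac\eta K\sum_j\delta_{a_j}.$$
Define
$$
l_t(a,y)=\log\frac{\mathcal N(y|ta,tI)}{K\,\mathcal N(y|0,t(1+t)I)}=\frac{|a|^2}2-\frac{1+t}2\Big|a-\frac y{1+t}\Big|^2+\frac d2\log\frac{1+t}2 .
$$
For every $y$, we have $\mathbb E_{a\sim\mathcal N(0,I)}e^{l_t(a,y)}=1/K$.

Suppose $a\sim\mathcal N(0,I)$ and $y\sim\mathcal N(ta,tI)$. The random part of $l_t$ is half the difference of the squared norms of $y/\sqrt{t(1+t)}$ and $(y-ta)/\sqrt t$. These are standard Gaussian vectors with correlation $(1+t)^{-1/2}$. Hence
$$
l_t(a,y)\overset{\rm law}=\tfrac d2\log\tfrac{1+t}2+\sqrt{\tfrac t{1+t}}\;\zeta\cdot\zeta' \tag{11}
$$
for independent standard Gaussian vectors $\zeta,\zeta'$. Conditioning on $\zeta$ shows that $\zeta\cdot\zeta'$ is symmetric, has density at most $C/\sqrt d$, and lies in $[0,u]$ with probability at least $c\min\{1,u/\sqrt d\}$.

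Put $H=\frac d2\log(1+b/2)$, so that $d\min\{b,1\}/5\le H\le bd/4$. If $|a|^2\ge0.9d$, let
$$\Omega_a=\{y:l_{1+b}(a,y)\ge H/2\}.$$
Otherwise let $\Omega_a=\emptyset$. We compare the two probabilities of $\Omega=\bigcup_j\Omega_{a_j}$.

*Step 1: the true probability.* Consider the event that $X_0$ is a codeword. By Eq. (11), on average over the codebook,
$$
\Pr(Y\in\Omega)\ge\eta/2+c\min\{1,H/\sqrt d\}-e^{-cd}. \tag{12}
$$

*Step 2: good states.* Call $x$ *good* if
$$|x|\le2\sqrt d,\qquad\max_jl_1(a_j,x)\le0,\qquad\sum_je^{l_1(a_j,x)}\le3 .$$
Average over the codebook and condition on the mixture component that generated $X$. Then $X\sim\mathcal N(0,2I)$, and the codewords that did not generate $X$ are independent of it.

Put $T=\zeta\cdot\zeta'/\sqrt2$. By a change of measure, the expected number of these codewords with $l_1>0$ is at most $\mathbb E[e^{-T}\mathbf 1_{T>0}]\le C/\sqrt d$. The sum of $e^{l_1}\mathbf 1_{l_1\le0}$ over them has conditional mean at most 1 given $X$. Its expected conditional variance is at most $\mathbb E[e^T\mathbf 1_{T\le0}]\le C/\sqrt d$. By Chebyshev's inequality, it exceeds 2 with probability at most $C/\sqrt d$.

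A generating codeword exists with probability $\eta$. It has $l_1>0$ with probability $\frac12$, and otherwise adds at most 1 to the sum. Thus
$$
\Pr(X\text{ is not good})\le\eta/2+C/\sqrt d. \tag{13}
$$

*Step 3: one codeword.* With probability at least $1-e^{-cd}$, all $|a_j|\le3\sqrt d$. Assume this, and fix a good $x$. The posterior weight of the codebook is at most $4\eta$, and the Gaussian component has posterior mean $x/2$. Hence $|m(x)-x/2|\le16\eta\sqrt d$.

Take a codeword $a$ with $|a|^2\ge0.9d$, and put $w=a-x/2$. Then $|w|\le4\sqrt d$, and $l_1(a,x)\le0$ means $|w|^2\ge|a|^2/2$. Write the model output as $Y=(1+b/2)x+e$. Expanding the square gives
$$l_{1+b}(a,Y)\le H-b|a|^2/4+w\cdot e .$$
So $Y\in\Omega_a$ requires $w\cdot e\ge bd/10$. This variable is Gaussian, with mean at most $64\eta bd\le bd/20$ and variance at most $16Bbd$. For large $C_B$ and $d_B$, every admissible transition from $x$ therefore gives each $\Omega_{a_j}$ probability at most
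$$e^{-bd/(12800B)}\le\vartheta:=(d(1+b))^{-5}.$$

*Step 4: all codewords and all covariances.* The transitions in Step 3 have means of norm at most $2(1+b)\sqrt d$. Consider all Gaussians with such a mean and an admissible covariance. Discretizing their parameters gives a $\vartheta$-net in total variation, independent of the codebook, of size
$$\exp\big(O_B(d^2\log(d(1+b)))\big).$$

For a net element $\gamma$, put $T_\gamma=\sum_j\min\{\gamma(\Omega_{a_j}),2\vartheta\}$. Its terms are independent and lie in $[0,2\vartheta]$. Markov's inequality in $a$, at each fixed $y$, gives $\mathbb ET_\gamma\le e^{-H/2}\le1/(4d)$. Using $e^t\le1+2t$ on $[0,1]$, we obtain
$$
\Pr(T_\gamma>1/d)\le e^{-1/(2d\vartheta)}\,\mathbb Ee^{T_\gamma/(2\vartheta)}\le e^{-1/(4d\vartheta)}=e^{-d^4(1+b)^5/4}.
$$
So with probability at least $1-e^{-d}$, we have $T_\gamma\le1/d$ throughout the net.

A net element within $\vartheta$ of a transition from Step 3 satisfies $\gamma(\Omega_{a_j})\le2\vartheta$ for all $j$. Hence $\gamma(\Omega)\le T_\gamma$. Outside a set of codebooks of probability $2e^{-cd}$, every admissible transition from every good state thus gives $\Omega$ probability at most $\vartheta+1/d\le2/d$.

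*Conclusion.* Subtract Eq. (13) from Eq. (12), and discard the exceptional codebooks. Some remaining codebook satisfies, for all admissible $P_n$ simultaneously,
$$
\mathrm{TV}(q_{n-1},q_nP_n)\ge c\min\{1,H/\sqrt d\}-C/\sqrt d\ge2/\sqrt d .
$$
The last inequality holds for large $C_B$ and $d_B$. The left side is at most $\mathrm{TV}(q_{n-1},p_{n-1})+\mathrm{TV}(q_n,p_n)$, which proves the theorem. ∎

### A.6 Proof of Proposition 2

Let $\bar u_b=\bar\Sigma_n^{(k)}/\kappa_n^2$. Eq. (6) fails only where $|\sum_{j=2}^kb^{j-1}V_j|>\frac12$. All moments of the $V_j$ are finite, so this event has probability $O(b^t)$ for every $t$. Consequently $b^{-k}(u_b-\bar u_b)\to R$ in $L^1(f)$. Both variances tend to zero in probability, and $U(X)\to X$.

Consider the laws of $x_{n-1}/\kappa_n$ produced from $q_n$ by the two variances. By the mean value theorem and dominated convergence, their characteristic functions differ by
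$$
\mathbb E\big[e^{itU}(e^{-t^2u_b/2}-e^{-t^2\bar u_b/2})\big]=-\tfrac12t^2b^k\big(\mathbb E[e^{itX}R(X)]+o(1)\big).
$$
The Fourier transform of $fR$ is nonzero at some $t\ne0$. The two laws are therefore $\Omega(b^k)$ apart in total variation. By Theorem 1, the second is within $O(b^{k+1})$ of the true law. This proves the first claim.

For the variance in Eq. (3), take $k=2$ and $R=\mathbb EA-A$. For the full posterior variance, take $k=3$ and $R=-V_3=(fA')'/(3f)$. In the first case, $R=0$ forces $A$ to be constant. In the second, it forces the integrable function $fA'$ to be constant, hence zero, so $A$ is again constant. Then $\log f$ is quadratic and $X=X_0+Z$ is Gaussian. Dividing characteristic functions shows that $X_0$ is Gaussian. ∎
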